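# Minimax Rates for a Regression Change Point under Small Bounded Noise, and a Gap for Joint Kernel Scans

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a change in a regression function can be detected, and how accurately it can be localized, at every noise level including zero. The covariates are i.i.d. on a cube of dimension $p\ge2$ with density bounded above and below. The regression functions are $s$-Hölder, the errors are i.i.d. and bounded by $\sigma$, and a single change occurs away from the ends of the sample. When $s$, $\sigma$ and a lower bound on the size of the change are known, our upper and lower bounds match up to constants. For $\sigma=0$, $s>1$ and $p\ge5$, the $L_2$ detection boundary is $n^{-s/p-s/(4s+p-4)}$, polynomially below the accuracy to which either function can be estimated. We also address a question of Nie and Nicolae: can conditional methods outperform methods for the joint distribution? For $s>1$ and noise polynomially below $n^{-2/(4s+p-4)}$, the standardized unbiased maximum mean discrepancy scan of the pairs misses the boundary by a power of $n$, for every bounded kernel chosen before seeing the data.

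## 1 Introduction

A change point (CP) in paired data $\{(x_t,y_t)\}_{t=1}^n$ may affect only the way in which $y_t$ depends on $x_t$. Often this dependence is almost deterministic. A simulator or a deployed prediction service, for example, returns a function of its input up to numerical error, and a user may want to know whether and when that function was replaced.

Nie and Nicolae [1] formulated the conditional CP problem for random covariates and proposed scan statistics built on Nadaraya–Watson estimators. They asked whether such conditional methods do better than applying a general CP method to $z_t=(x_t,y_t)$, and their simulations mostly favor the conditional approach. Their Theorem 5.1 describes the scan statistic at a fixed split for a fixed change. It leaves open how small a change can be found, how well it can be located, and whether the advantage over joint methods is more than a constant factor.

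We study these questions in their conditional expectation model (Task II), with an error law that stays fixed over time. The answers depend on the noise level. Under the assumptions of Section 5, we give:

(i) a procedure whose localization error is at most of the order of an explicit quantity $R$, and which detects the change when $R/n$ is small;

(ii) matching lower bounds for all tests and estimators, with no logarithmic gap, uniformly in the noise level; and

(iii) a lower bound for joint kernel scans that holds for all bounded data-independent kernels at once.

As an example, take $p=8$, $s=2$ and no noise. The regression function can be estimated only to accuracy $n^{-1/4}$. Every standardized joint kernel scan misses some changes below $n^{-1/3}$. The true detection boundary is $n^{-5/12}$, and a change of size $n^{-3/8}$ has minimax localization error of order $n^{3/4}$.

## 2 Related Work

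**Nonparametric change points.** Besides [1], changes in nonparametric regression are treated in [2, 3]. Minimax localization theory is available for means [4] and for densities [5]. The term $\sigma^2/\delta^2$ in our rate is the familiar one for a mean shift of size $\delta$. We know of no minimax CP result for random design regression that is sharp as the noise vanishes.

**Testing and low-noise estimation.** At constant noise, the testing rate $(\sigma^2/n)^{2s/(4s+p)}$ and its proof by bumps with random signs are due to Ingster [6]. DeVore et al. [7] find estimation rates that are sharp in the noise level. For Hölder classes and Gaussian errors their rate is $n^{-s/p}+(\sigma^2/n)^{s/(2s+p)}$. Our detection boundary keeps decreasing after the estimation error has reached its floor $n^{-s/p}$.

**Close pairs.** Unusually close design points are known to help in variance estimation [8, 9]. Aronow and Lopatto [10] and Dobriban et al. [11] combine such pairs with a correction computed on a coarser scale. This is the closest earlier technique, and we borrow it. Those papers estimate a constant error variance. Here the signal is an unknown function that may be concentrated on a small set, and it starts at an unknown time.

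**Kernel tests.** The maximum mean discrepancy (MMD) [12] with a tuned Gaussian kernel is minimax optimal for smooth densities [13]. Its suboptimality for alternatives defined through the kernel's own spectrum is shown in [14], and its behavior on manifolds is studied in [15]. In our lower bound the class of alternatives is fixed first, and the kernel may be tailored to it.

## 3 Problem Statement

Let $x_t\overset{\rm iid}{\sim}F_X$ on $\mathcal X=[0,1)^p$, and let the errors $\epsilon_t$ be i.i.d. and independent of the covariates. Fix $\rho_0\in(0,1/2)$, and call an integer in $[\rho_0n,(1-\rho_0)n]$ *admissible*. There are two tasks.

- (Detection) Test $H_0$: $y_t=f_0(x_t)+\epsilon_t$ for all $t$, against
$$H_A:\quad y_t=\begin{cases}f_0(x_t)+\epsilon_t,&t\le\tau^*,\\ f_1(x_t)+\epsilon_t,&t>\tau^*,\end{cases}\qquad \Delta:=\int (f_1-f_0)^2\,dF_X\ge\delta^2,$$
for some admissible $\tau^*$.
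- (Localization) Under $H_A$, estimate $\tau^*$.

The quantity $\Delta$ is the discrepancy in [1, Eq. (13)] for the linear response kernel. The smoothness $s>0$, the error bound $\sigma\ge0$ and $\delta\in(0,1]$ are known. The functions, $F_X$ and the error law are unknown.

**Notations.** Put
$$b=\min(s,1),\quad \ell=\lceil s\rceil-1,\quad \beta=\delta+\sigma,\quad H=n^{-1/p},\quad g_n=H^{s-b},\quad D=f_1-f_0 .$$
Let $P_j$ be the law of $z=(x,y)$ under $f_j$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. Let $d(x,x')$ be the side of the smallest half-open dyadic cube containing $x$ and $x'$, and let $|\cdot|$ be the Euclidean norm. Constants $c,C$, and those implicit in $\asymp$, depend only on $s,p,\rho_0$ and the density bounds $c_X,C_X$ of Assumption 1. In the upper bound they may also depend on the error probability $\alpha$.

## 4 Methodology

The constants $N_0,K_0,K_1,c_1,c_2$ used below are fixed in Appendix A.

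### 4.1 Comparing close observations

Let $m=\lfloor\rho_0n/3\rfloor$. Divide the first $3m$ indices into blocks $I_0^1,I_0^2,I_0^3$ of size $m$, and the last $3m$ into $I_1^1,I_1^2,I_1^3$. The remaining indices form the *middle*.

**The pilot fit.** Let $H_1$ be the smallest dyadic number with $mH_1^p\ge K_0$. A dyadic cube of side $H_1$ is *covered* if each of its $N_0^p$ congruent subcubes contains a covariate from $I_0^1$. Let $S$ be the union of the covered cubes. On each covered cube, let $\hat f$ be a polynomial of degree at most $\ell$ that minimizes the largest absolute residual over the observations from $I_0^1$ in that cube.

For $x\in S$, write $r=y-\hat f(x)$. We will show that two pre-change observations with covariates in $S$ always satisfy
$$|r-r'|\le\nu(d(x,x')),\qquad \nu(u):=K_1(\sigma+g_nu^b).\tag{1}$$
For close pairs, this tolerance can be far smaller than the error of $\hat f$.

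**Flags.** Call $z$ *left-flagged* if $x\in S$ and $|r-r_i|>\nu(d(x,x_i))$ for some $i\in I_0^2$ with $x_i\in S$. Let $\tau_++1$ be the first left-flagged index in the middle, with $\tau_+=n-3m$ if there is none. Define right flags in the same way from $I_1^1,I_1^2$. Let $\tau_-$ be the last right-flagged index in the middle, with $\tau_-=3m$ if there is none. By (1), $\tau_-\le\tau^*\le\tau_+$ always holds under $H_A$.

### 4.2 A score for shallow changes

Flags catch changes that are tall somewhere. Shallow changes require averaging over pairs.

Let $h_0=\min(\delta^{1/s},\beta/g_n)$ if $s>1$ and $p\le3$, and $h_0=\delta^{1/s}$ otherwise. Let $h$ be the largest dyadic number not exceeding $c_1h_0$, and set
$$A=20(\delta+\nu(h)),\qquad \phi(v)=\min(v^2,A^2),\qquad w(u)=\frac{\mathbb I(u\le h)}{(\beta A+g_n^2u^{2b})^2}.$$
The integral $W=\int w(d(x,x'))\,dx'$ does not depend on $x$. Define
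$$L(z,z')=\mathbb I(x,x'\in S)\,w(d(x,x'))\,\phi(r-r'),$$
$$\psi(z)=\frac1m\sum_{i\in I_0^2}L(z,z_i)-\frac1m\sum_{i\in I_1^2}L(z,z_i).$$
Let $\hat\mu_j$ be the average of $\psi$ over $I_j^3$, and let
$$\hat\Delta_t=\sum_{3m<i\le t}\Big(\frac{\hat\mu_0+\hat\mu_1}2-\psi(z_i)\Big),\qquad 3m\le t\le n-3m .$$

**Summary of algorithm and complexity.** The procedure solves one small linear program per covered cube and makes $O(n^2)$ pair comparisons.

---

**Algorithm 1**

**input:** $\{(x_t,y_t)\}_{t=1}^n$, parameters $s,\sigma,\delta,\alpha$.

**pre-compute:** the pilot fits, the flags, $\tau_\pm$, $\psi$, $\hat\mu_0$ and $\hat\mu_1$.

**detection:** reject if some index in $I_1^3$ is left-flagged, or if $\hat\mu_1-\hat\mu_0>c_2W\delta^2/4$.

**localization:** take $\tilde\tau\in\arg\max_t\hat\Delta_t$, and return the point $\hat\tau$ of $[\tau_-,\tau_+]$ nearest to $\tilde\tau$.

---

## 5 Theory

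All proofs are in the Appendix. Suprema below range over the models satisfying the following assumptions.

**Assumption 1** (design). *$p\ge2$, and $F_X$ has a density with values in $[c_X,C_X]$, for known $0<c_X\le1\le C_X$.*

**Assumption 2** (smoothness). *$f_0$ and $f_1$ belong to the class $\mathcal F$ of functions whose partial derivatives of orders $0,\dots,\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $1$.*

**Assumption 3** (errors). *$\mathbb E\epsilon_t=0$ and $|\epsilon_t|\le\sigma$.*

Define
$$J(g)=\int_0^{\delta^{1/s}}\frac{u^{p-1}\,du}{(\delta+\sigma+gu^b)^4},\qquad R=\frac{\sigma^2}{\delta^2}+\delta^{-\frac{2p}{2s+p}}+\frac1{n\delta^4J(g_n)} .\tag{2}$$
The three terms of $R$ come from a constant shift, a single narrow bump, and a rapidly oscillating change.

**Theorem 5.1** (upper bound). *Under Assumptions 1–3, for each $\alpha\in(0,1)$ there is $C$ such that the following holds whenever $n\ge CR$.*

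*(1) Under $H_0$, Algorithm 1 rejects with probability at most $\alpha$.*

*(2) Under $H_A$, with probability at least $1-\alpha$, it rejects and $|\hat\tau-\tau^*|\le CR$.*

**Theorem 5.2** (lower bound). *Under Assumptions 1–3, there are $\delta_0,n_0,c,C>0$ such that for all $\delta\le\delta_0$, $n\ge n_0$ and $\sigma\ge0$, every test and every estimator satisfy*
$$\sup_{H_0}\mathbb P(\text{reject})+\sup_{H_A}\mathbb P(\text{accept})\ge1-C\sqrt{n/R},$$
$$\sup_{H_A}\mathbb P\big(|\hat\tau-\tau^*|\ge c\min(n,R)\big)\ge1/4 .$$

The minimax localization error is therefore of order $\min(n,R)$.

We turn to joint methods. Let $k$ be a bounded, measurable, positive semidefinite kernel on $\mathcal X\times\mathbb R$. It may depend on $n,s,\sigma,\delta$, but not on the data. Let $U_t$ be the unbiased squared MMD between the two segments:
$$U_t=\frac{\sum_{i\ne j\le t}k(z_i,z_j)}{t(t-1)}+\frac{\sum_{i\ne j>t}k(z_i,z_j)}{(n-t)(n-t-1)}-\frac{2\sum_{i\le t<j}k(z_i,z_j)}{t(n-t)} .$$
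Up to time weights, this is the unbiased form of the baseline $D_{XY}$ in [1].

Let $\bar P=(P_0+P_1)/2$, and let $\tilde k$ be $k$ centered in both arguments under $\bar P$. Put
$$\gamma_k=\iint k\,d(P_1-P_0)\,d(P_1-P_0),\qquad V_k=\|\tilde k\|_{L_2(\bar P\times\bar P)} .$$
Then $\mathbb EU_{\tau^*}=\gamma_k$. For an i.i.d. sample from the pooled law $\bar P$ and admissible $t$, $U_t$ has mean zero and standard deviation $\asymp V_k/n$. So $nU_t/V_k$ is the standardized scan.

**Theorem 5.3** (joint kernels). *Let $s>1$, $\delta\le\delta_0$, $n\ge n_0$ and $\sigma\ge0$. For every such $k$, there is a model satisfying Assumptions 1–3 with $\Delta\ge\delta^2$ and*
$$\gamma_k\le C\delta^2J(1)^{1/2}\,V_k .$$
*In this model, for all admissible $\tau^*$ and all $\lambda>0$,*
$$\mathbb P\Big(\max_{t\text{ admissible}}|U_t|>\lambda V_k/n\Big)\le\frac C\lambda\Big(1+n\delta^2J(1)^{1/2}\Big).$$
*The constants do not depend on $k$.*

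Let $\delta_n^*$ solve $R=n$, and let $\delta_n^{\rm ker}$ solve $n^2\delta^4J(1)=1$. Write $\delta_{\rm cl}=(\sigma^2/n)^{2s/(4s+p)}$ for the classical testing rate.

**Corollary 5.4.** *Suppose Assumptions 1–3 hold, $\sigma\le1$ and $n\to\infty$. If $\delta/\delta_n^*\to\infty$, both testing errors can tend to zero and $|\hat\tau-\tau^*|=o_P(n)$ is attainable, uniformly over the model. If $\delta/\delta_n^*\to0$, neither is possible. If $s>1$ and $\delta=O(\delta_n^{\rm ker})$, then for every sequence of kernels the standardized scan stays bounded in probability along some sequence of alternatives. The orders are as follows.*

| Case | $\delta_n^*$ | $\delta_n^{\rm ker}$ |
|---|---|---|
| $s\le1$ | $\delta_{\rm cl}+n^{-2s/p}$ | not considered |
| $s>1$, $p=2,3$ | $\delta_{\rm cl}+\sigma^{1-p/4}n^{-(s+1)/4}+n^{-(s+1)/p}$ | $\delta_{\rm cl}+\sigma^{1-p/4}n^{-1/2}+n^{-2/p}$ |
| $s>1$, $p=4$, $\sigma=0$ | $n^{-(s+1)/4}(\log n)^{-1/4}$ | $n^{-1/2}(\log n)^{-1/4}$ |
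| $s>1$, $p\ge5$ | $\delta_{\rm cl}+n^{-\frac sp-\frac s{4s+p-4}}$ | $\delta_{\rm cl}+n^{-\frac{2s}{4s+p-4}}$ |

*For $p=4$ and any $\sigma\le1$, the last row holds up to a factor $(\log n)^{1/4}$.*

*In particular, let $s>1$ and $a_0=2/(4s+p-4)$. If $\sigma\ge n^{-a_0}$, both thresholds have order $\delta_{\rm cl}$. If $\sigma\le n^{-a}$ for a fixed $a>a_0$, then $\delta_n^{\rm ker}/\delta_n^*$ grows at least as a positive power of $n$.*

**Remark 5.1.** The two thresholds involve the same integral $J$. A fixed kernel must treat the unknown gradient of $f_0$, which has order $1$, as noise. Algorithm 1 faces only the gradient of the pilot error, which has order $g_n$.

**Remark 5.2.** Random design is essential. On a regular grid of $n$ points, bumps between the nodes hide a change of order $n^{-s/p}$ completely. For $\delta\ll n^{-s/p}$ our bandwidth satisfies $nh^p\to0$, a regime excluded by Assumption 5 of [1].

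**Remark 5.3.** Theorems 5.2 and 5.3 also hold with $N(0,\sigma^2)$ errors, because the proof of Lemma B.1 applies to the Gaussian density. For such errors, Theorem 5.1 applies with $\sigma\sqrt{2\log(2n/\alpha)}$ in place of $\sigma$ and error probability $2\alpha$, by conditioning on all errors being below this bound.

## 6 Conclusion and Discussion

Under Assumptions 1–3, formula (2) gives the limit of any improvement on the detection and localization methods of [1]. For $s>1$ and sufficiently small noise, using the conditional structure gains a power of $n$ over every standardized joint scan with a fixed kernel.

Several questions remain. Algorithm 1 does not adapt to $s$, $\sigma$ or $\delta$. We exclude $p=1$ because Lemma B.2 uses angles between design points. Theorem 5.3 concerns thresholds measured in pooled standard deviations. It does not cover kernels learned from the data, or resampling quantiles that lie far below that standard deviation.

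## Appendix A: Proof of Theorem 5.1

### A.1 The tuning parameters

Put $h_*=\delta^{1/s}$. If $s\le1$, then $g_n=1$ and $u^b\le\delta$ on $[0,h_*]$, so $J(g_n)\asymp h_*^p\beta^{-4}$. If $s>1$, integrating with $(\beta+gu)^4\asymp\beta^4+g^4u^4$ gives
$$J(g)\asymp\begin{cases}\min(h_*,\beta/g)^p\,\beta^{-4},&p=2,3,\\ g^{-4}\log\big(1+(gh_*/\beta)^4\big),&p=4,\\ h_*^p\,(\beta+gh_*)^{-4},&p\ge5.\end{cases}\tag{3}$$
In this appendix, write $g=g_n$ and $J=J(g_n)$.

**Lemma A.1.** *We have $W\ge cJ$ and $J\le Ch^p/(A\delta)^2$. If $n\ge R$, then also $H^{2s}+A^2\le C\delta^2R$.*

*Proof.* For dyadic $u$, the set $\{x':d(x,x')=u\}$ has volume $(1-2^{-p})u^p$. Hence $W\asymp\int_0^hu^{p-1}w(u)\,du$. Also $A\asymp\beta+gh^b$.

Unless $p=4$ and $s>1$, the formulas above give $J\asymp h^p/A^4$. The first two claims then follow from $w\ge cA^{-4}$ on $[0,h]$ and $A\ge\delta$.

In the remaining case, put $v=gh/\beta$, so that $A\asymp\beta(1+v)$. Then
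$$W\asymp g^{-4}\log\Big(1+\frac{v^4}{(1+v)^2}\Big)\asymp g^{-4}\log(1+v^4)\asymp J .$$
The inequality $\log(1+x)\le x$, applied to the first logarithm, gives $J\le Ch^4/(\beta A)^2$.

Finally, $n\ge\delta^{-2p/(2s+p)}$ implies $H^{2s}\le\delta^{4s/(2s+p)}\le\delta^2R$. Since $gh^b\le\max(H,h)^s$, we have $A\le C(\delta+\sigma+H^s)$. The last claim follows because $R\ge1+\sigma^2/\delta^2$. ∎

### A.2 Local polynomial bounds

For a cube $Q$ of side $v\le1$, let $\|f\|_Q$ be $\sup_Q|f|$ plus $v^b$ times the $b$-Hölder seminorm of $f$ on $Q$. By Taylor's theorem, each $f\in2\mathcal F$ has a polynomial $T$ of degree at most $\ell$ with $\|f-T\|_Q\le Cv^s$.

For a polynomial $P$ of this degree, scaling and equivalence of norms give
$$\|P\|_Q\le Cv^{-p/2}\|P\|_{L_2(Q)},\qquad \mathrm{Lip}(P)\le Cv^{-1}\sup\nolimits_Q|P|.$$
By the second bound, we can fix $N_0$ so that $\sup_Q|P|\le2\max_Z|P|$ whenever the finite set $Z\subset Q$ meets all $N_0^p$ subcubes.

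**Lemma A.2.** *Given $\alpha'>0$, one can choose $K_0$ and $K_1\ge2$ so that $\mathbb P(x\notin S)\le\alpha'$ for every $x$, and so that $e=f_0-\hat f$ always satisfies*
$$|e(x)-e(x')|+2\sigma\le\nu(d(x,x'))\qquad\text{for all }x,x'\in S .$$

*Proof.* A union bound gives $\mathbb P(x\notin S)\le N_0^p\exp(-c_XK_0/N_0^p)$. This fixes $K_0$, and then $H_1\asymp H$.

On a covered cube $Q$, the Taylor polynomial $T$ of $f_0$ has residuals at most $\sigma+CH_1^s$, and hence so does $\hat f$. Therefore $\|\hat f-T\|_Q$ and $\|e\|_Q$ are at most $C(\sigma+H_1^s)$. Points with $d(x,x')\le H_1$ lie in the same cube. So for all $x,x'\in S$,
$$|e(x)-e(x')|\le C(\sigma+H_1^s)\min\{1,d(x,x')/H_1\}^b\le C(\sigma+g\,d(x,x')^b).\qquad∎$$

This proves (1), and its analogue for right flags follows by symmetry.

**Lemma A.3.** *Under $H_A$, and for $c_1\le1$,*
$$\|D\|_\infty^2\le C\Delta R,\qquad \iint w(d(x,x'))\,(D(x)-D(x'))^2\,dF_X\,dF_X\le Cc_1^{2b}W\Delta ,$$
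*where $C$ does not depend on $c_1$.*

*Proof.* On a dyadic cube of side $v$, the polynomial bounds give
$$\|D\|_Q\le C\big(v^{-p/2}\|D\|_{L_2(Q)}+v^s\big).$$
Taking $v\asymp\Delta^{1/(2s+p)}$ yields $\|D\|_\infty^2\le C\Delta^{1-p/(2s+p)}\le C\Delta R$.

Next take the largest dyadic $v\le\Delta^{1/(2s)}$. Then $h\le v$, $h/v\le2c_1$ and $\sum_Qv^p\|D\|_Q^2\le C\Delta$. If $w(d(x,x'))>0$, then $x$ and $x'$ share a cube $Q$ of side $v$, and $|D(x)-D(x')|\le C(h/v)^b\|D\|_Q$. Square, integrate and sum over $Q$. ∎

### A.3 Moments of the score

Condition on the pilot block $I_0^1$, and let $\bar\psi(z)$ be the conditional mean of $\psi(z)$. Couple $P_0$ and $P_1$ by using the same covariate and error. Since $\phi$ is $2A$-Lipschitz,
$$|\bar\psi(z)|\le2A\int w(d(x,x'))|D(x')|\,dF_X(x').$$
Cauchy–Schwarz now gives
$$P_j\bar\psi^2\le CA^2W^2\Delta\qquad(j=0,1).\tag{4}$$

For $x,x'\in S$, put $Z=e(x)-e(x')+\epsilon-\epsilon'$, so that $|Z|\le\nu(d(x,x'))$. Under $P_i\times P_j$ we have $r-r'=Z+iD(x)-jD(x')$. Hence
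$$\phi(r-r')^2\le C\big(\nu^4+A^2D(x)^2+A^2D(x')^2\big).$$
The definition of $w$ gives $w\nu^4\le C$ and $wA^2\le\delta^{-2}$. Therefore $(P_i\times P_j)L^2\le CW(1+\Delta/\delta^2)$, and
$$\mathbb E\,P_j\psi^2\le CA^2W^2\Delta+CW(1+\Delta/\delta^2)/n .\tag{5}$$

**The null.** No observation is flagged. By (5) with $\Delta=0$ and Lemma A.1,
$$\mathbb E(\hat\mu_1-\hat\mu_0)^2\le CW/n^2\le C(W\delta^2)^2R/n.$$
Chebyshev's inequality proves part (1).

Under $H_A$, at least one of the following two cases holds.

### A.4 Shallow changes: $\int\phi(D)\,dF_X\ge\Delta/2$

Let $\mu=(P_1-P_0)\psi$, and abbreviate $D=D(x)$, $D'=D(x')$. The conditional mean of $\mu$ given the pilot is the integral of $w\,\mathbb E\Gamma$ over $S\times S$ with respect to $F_X\times F_X$, where
$$\Gamma=\phi(Z+D)+\phi(Z-D')-\phi(Z)-\phi(Z+D-D').$$
Wherever $w>0$, we have $|Z|\le A/20$.

If $|D|,|D'|\le A/4$, no term is clipped and $\Gamma=D^2+D'^2-(D-D')^2$. Otherwise the first two terms sum to at least $(A/5)^2$, while the two subtracted terms sum to at most $3(A/20)^2+2(D-D')^2$. In both cases,
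$$\Gamma\ge\phi(D)/32-2(D-D')^2 .$$

By Lemma A.2 and Markov's inequality, with probability at least $1-4\alpha'$ the set $S\times S$ carries at least half of $\iint w\,\phi(D)\,dF_X\,dF_X\ge c_XW\Delta/2$. Fix $c_1$ small enough in Lemma A.3. On this event the conditional mean of $\mu$ is then at least $c_2W\Delta$, with $c_2=c_X/256$.

By the symmetry of $L$, $\mu$ equals the average of $\bar\psi$ over $I_1^2$ minus its average over $I_0^2$. By (4) and Lemma A.1, its conditional variance is at most $C(W\Delta)^2R/n$. The same lemma bounds (5) by $C(W\Delta)^2R$. Markov's and Chebyshev's inequalities now show that, outside an event of probability $5\alpha'+CR/n$,
$$\mu\ge c_2W\Delta/2,\qquad P_j\psi^2\le C\mu^2R,\qquad|\hat\mu_j-P_j\psi|\le\mu/8\qquad(j=0,1).$$
When these bounds hold, the test rejects.

Given the end blocks, the increments of $\hat\Delta_t$ are independent with variance at most $C\mu^2R$. Their means are at least $\mu/4$ up to $\tau^*$ and at most $-\mu/4$ afterwards. The Hájek–Rényi inequality states that partial sums $\Sigma_j$ of independent centered variables with variances at most $v$ satisfy
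$$\mathbb P\big(\sup\nolimits_{j\ge M}|\Sigma_j|/j\ge u\big)\le2v/(Mu^2).$$
Applying it on each side of $\tau^*$ gives $\mathbb P(|\tilde\tau-\tau^*|\ge M)\le CR/M$. Projection onto $[\tau_-,\tau_+]$, which contains $\tau^*$, cannot increase the error.

### A.5 Tall changes: $\int D^2\,\mathbb I(|D|>A)\,dF_X\ge\Delta/2$

With probability at least $1-2\alpha'$, the set $E=S\cap\{|D|>A\}$ satisfies $\int_ED^2\,dF_X\ge\Delta/4$. Condition on such a pilot.

For $x\in E$, let $u=u(x)$ be the largest dyadic number with $u\le H_1$ and $2\nu(u)<|D(x)|$. It exists because $20\nu(h)\le A$. Let $Q(x)\subset S$ be the dyadic cube of side $u$ containing $x$. By Lemma A.2, a post-change observation at $x$ is left-flagged whenever $Q(x)$ contains a covariate from $I_0^2$. This has probability at least $c\min(1,nu^p)$. We claim that
$$\min(1,nu^p)\ge cD(x)^2/(\Delta R).\tag{6}$$

By Lemma A.3, it suffices to treat $u<H_1$ and $nu^p<1$. Maximality gives $2\nu(2u)\ge|D(x)|$. Since $K_1\sigma\le A/20$, it follows that $gu^b\ge c|D(x)|$.

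- If $p\le2b$, then $nu^p=(u/H)^p\ge(u/H)^{2b}\ge cD(x)^2/H^{2s}$.
- If $p>2b$, then $(u/h)^b\ge c|D(x)|/A$. As $|D(x)|>A$, this gives $nu^p\ge cnh^pD(x)^2/A^2$.

In both cases (6) follows from Lemma A.1 and $\Delta\ge\delta^2$.

Let $q$ be the $F_X$-measure of the set of $x\in E$ for which $Q(x)$ contains a covariate from $I_0^2$. By (6), $\mathbb Eq\ge c/R$. Occupancy indicators of disjoint sets are negatively correlated, because $(1-a-a')^m\le(1-a)^m(1-a')^m$. So only points in a common cube of side $H_1$ contribute positive covariance, and
$$\mathrm{Var}(q)\le C_XH_1^p\,\mathbb Eq\le C\,\mathbb Eq/n.$$
Thus $q\ge c/R$ outside an event of probability $CR/n$.

Given $I_0^1$ and $I_0^2$, post-change observations are left-flagged independently, each with probability at least $q$. The test therefore fails to reject with probability at most $e^{-qm}$, and $\mathbb P(\tau_+-\tau^*\ge M)\le e^{-qM}$. The same argument with time reversed bounds $\tau^*-\tau_-$.

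In both cases, take $\alpha'=\alpha/20$, and then take $M/R$ and $n/R$ large enough. This proves part (2). ∎

## Appendix B: Proof of Theorem 5.2

In Appendices B and C, $F_X$ is uniform and $\epsilon_t=\sigma\xi_t$. All variables named $\xi$ are i.i.d. with density $\chi^4$, where $\chi(u)\propto e^{-1/(1-u^2)}\mathbb I(|u|<1)$.

Write
$$\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \mathsf t(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ}.$$
We use the standard facts that $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathsf t\le2\mathsf h^2$, and that $\mathsf h^2$ is jointly convex, subadditive over products, and not increased by applying a common map.

### B.1 Two lemmas

**Lemma B.1.** *Let $Q_v$ be the law of $(\xi_1,\dots,\xi_N)+v$. With $C$ independent of $N$,*
$$\mathsf h(Q_v,Q_0)\le C|v|,\qquad \mathsf h\big(\tfrac12(Q_v+Q_{-v}),Q_0\big)\le C|v|^2 .$$

*Proof.* Let $\Psi(u)=\prod_i\chi(u_i)$, $S_1=\sum_iv_i(\log\chi)'(u_i)$ and $S_2=\sum_iv_i^2(\log\chi)''(u_i)$. Under $Q_0$ the summands are independent with all moments finite, and those of $S_1$ are centered. So $\mathbb ES_1^4+\mathbb ES_2^2\le C|v|^4$. The directional derivatives are
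$$\partial_v\Psi=\Psi S_1,\qquad \partial_v\Psi^2=2\Psi^2S_1,\qquad \partial_v^2\Psi^2=\Psi^2(4S_1^2+2S_2).$$
The first claim follows from $\mathsf h(Q_v,Q_0)\le\|\partial_v\Psi^2\|_2$.

For the second, let $\Psi_\pm=\Psi(\cdot\mp v)$. Pointwise,
$$0\le\sqrt{(\Psi_+^4+\Psi_-^4)/2}-(\Psi_+^2+\Psi_-^2)/2\le(\Psi_+-\Psi_-)^2/2 .$$
Taylor's formula and Minkowski's inequality therefore bound the distance by $\frac12\|\partial_v^2\Psi^2\|_2+2\|\partial_v\Psi\|_4^2\le C|v|^2$. ∎

The next lemma measures how cheaply a smooth function can be moved at one design point while staying fixed at the others. For a polynomial $P(u)=\sum_{\mathbf j}c_{\mathbf j}u^{\mathbf j}$ on $\mathbb R^p$, let $\|P\|_*=\sum_{\mathbf j}2^{|\mathbf j|}|c_{\mathbf j}|$, where $|\mathbf j|$ is the total degree. This norm is submultiplicative.

**Lemma B.2.** *Let $p\ge2$ and $N\ge2$, and let $u_1,\dots,u_N$ be i.i.d. uniform on $[0,1]^p$. Let $\varrho$ be the distance from $u_1$ to its nearest neighbor. Let $\Lambda$ be the least value of $\|P\|_*$ among polynomials of degree below $N$ that equal $1$ at $u_1$ and $0$ at the other points. For all $\beta',u_0>0$,*
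$$\mathbb E\,\frac{\mathbb I(\varrho\le u_0)}{(\beta'+1/\Lambda)^4}\le C^N\int_0^{u_0}\frac{u^{p-1}\,du}{(\beta'+u)^4}.$$

*Proof.* Order the vectors $u_i-u_1$, $i\ge2$, as $v_1,v_2,\dots$ with lengths $\varrho=\varrho_1\le\varrho_2\le\dots\le\sqrt p$. For $0<|v|\le\sqrt p$, the affine function $l_v(u)=1-\langle u-u_1,v\rangle/|v|^2$ equals $1$ at $u_1$ and has norm at most $C/|v|$.

For even $j$, let $\varphi_j$ be the angle between $v_{j-1}$ and $v_j$. Two polynomials equal $1$ at $u_1$ and vanish at both corresponding points:

- The product $l_{v_{j-1}}l_{v_j}$, whose norm is at most $C/(\varrho_{j-1}\varrho_j)$.
- The function $l_v$, where $v$ is the point nearest to $0$ on the line through $v_{j-1}$ and $v_j$. Here $|v|=\varrho_{j-1}\varrho_j\sin\varphi_j/|v_j-v_{j-1}|\ge\frac12\varrho_{j-1}\sin\varphi_j$.

The smaller of the two norms is at most $C\varrho_{j-1}^{-1}\varrho_j^{-3/4}(\sin\varphi_j)^{-1/4}$. Multiply the better choices over all pairs, and include $l_{v_{N-1}}$ if the last vector is unpaired. Since $\varrho_j^{-3/4}\varrho_{j+1}^{-1}\le(\varrho_j\varrho_{j+1})^{-7/8}$, we obtain
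$$\Lambda\le\frac{C^N\,\Xi}{\varrho},\qquad \Xi=\prod_{j\ge2}\Big(\frac{\sqrt p}{\varrho_j}\Big)^{7/8}\prod_{j\text{ even}}(\sin\varphi_j)^{-1/4}\ge1 .$$
It remains to bound the expectation of $\mathbb I(\varrho\le u_0)(\beta'+\varrho/\Xi)^{-4}$.

At the cost of a factor $C^N$, take the unordered vectors to be i.i.d. uniform on the ball of radius $\sqrt p$. The angles $\varphi_j$ are then independent of each other and of the lengths, with density proportional to $\sin^{p-2}\varphi$. The product of lengths in $\Xi$ is symmetric in all vectors other than the shortest. Sum over which vector is shortest, and then drop that constraint. This bounds the expectation by $C^N\,\mathbb E\,\mathcal I(\Xi')$, where
$$\mathcal I(\lambda)=\int_0^{u_0}u^{p-1}(\beta'+u/\lambda)^{-4}\,du,$$
and $\Xi'\ge1$ is the same product formed from independent lengths and angles.

For $\lambda\ge1$, comparing integrands gives $\mathcal I(\lambda)\le\lambda^4\mathcal I(1)$. The substitution $u\mapsto\lambda u$ gives $\mathcal I(\lambda)\le\lambda^p\mathcal I(1)$. Put $\kappa=\min(p,4)$. Since $7\kappa/8<p$ and $\kappa/4<p-1$, every factor of $\Xi'$ has a finite moment of order $\kappa$. Hence $\mathbb E\,\Xi'^{\kappa}\le C^N$, and the lemma follows. ∎

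### B.2 An oscillating change

Fix a smooth $\zeta:\mathbb R^p\to[0,1]$ with compact support in $(0,1)^p$ and $\zeta=1$ on $[1/4,3/4]^p$. Let $\zeta_Q$ be its rescaling to a cube $Q$, and call the image of $[1/4,3/4]^p$ the *core* of $Q$.

Consider functions compactly supported in $(0,1)^p$ and uniformly bounded in $C^{\ell+1}$. If they are rescaled to disjoint cubes of side $v\le1$, multiplied by $a>0$ and summed, the result lies in $Cav^{-s}\mathcal F$. We use this fact for every construction below.

Let $h_2$ be the smallest dyadic number at least $K\delta^{1/s}$. Given a family of *active* dyadic cubes $q$ of side $h_2$ and independent uniform signs $\eta_q$, put
$$B=4^p\delta\sum_q\eta_q\zeta_q .\tag{7}$$
Fix $K$ so large that $B\in\frac12\mathcal F$, and $\delta_0$ so small that $h_2\le1/16$. If the active cubes have total volume at least $8^{-p}$, then $\|B\|_2\ge\delta$.

**Proposition B.3.** *There is a prior on pairs $f_0,f_1\in\mathcal F$ with $\Delta\ge\delta^2$ that has the following property. If $\mathbb M_\tau$ is the marginal law of the data with the change at $\tau$, then for $1\le\tau<\tau'\le n$,*
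$$\mathsf h^2(\mathbb M_\tau,\mathbb M_{\tau'})\le C(\tau'-\tau)\,n\delta^4J(g_n).$$

*Proof.* We take $f_0=G-B$ and $f_1=G+B$ for a random $G\in\frac12\mathcal F$. The two laws differ only in the sign attached to $B$ at indices in $\mathcal T=(\tau,\tau']$. Let $H_2$ be the largest dyadic number not exceeding $H$.

**Case 1: $h_2>H_2/4$.** Take $G=0$ and make all cubes active. Here $nh_2^p\ge c$ and $g_nh_*^b\le C\delta$, so $J(g_n)\asymp h_2^p\beta^{-4}$. If $\sigma\le\delta$, the claim follows from $\mathsf h^2\le2$.

If $\sigma>\delta$, condition on the design. The cubes are then independent. Suppose a cube $q$ holds $N_1$ observations from $\mathcal T$ and $N_2$ others. Let $E_\pm$ and $F_\pm$ be the laws of the responses in these two groups under $\mathbb M_\tau$, given $\eta_q=\pm1$. The two mixtures have difference $\frac12(E_+-E_-)\otimes(F_+-F_-)$ and sum $\frac12(E_++E_-)\otimes(F_++F_-)$. By Lemma B.1, their $\mathsf t$-divergence is
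$$\tfrac12\,\mathsf t(E_+,E_-)\,\mathsf t(F_+,F_-)\le CN_1N_2\,\delta^4/\sigma^4 .$$
The expected sum of $N_1N_2$ over the cubes is at most $|\mathcal T|nh_2^p$, which proves the claim.

**Case 2: $h_2\le H_2/4$.** Partition $\mathcal X$ into dyadic cubes $Q$ of side $H_2$, with lower corners $x_Q$. The active cubes are those inside the cores. Put
$$G(x)=cH_2^s\sum_Q\zeta_Q(x)\sum_{|\mathbf j|\le n}2^{-|\mathbf j|}\xi_{Q,\mathbf j}\Big(\frac{x-x_Q}{H_2}\Big)^{\mathbf j}.$$
Since $\sum_{\mathbf j}2^{-|\mathbf j|}(1+|\mathbf j|)^{\ell+1}<\infty$, we have $G\in\frac12\mathcal F$ for small $c$.

Condition on the design. Responses in different cubes $Q$ are independent, and only cubes holding an index of $\mathcal T$ matter. Fix such a cube with $N$ points. After rescaling it to the unit cube, let $\varrho_i,\Lambda_i$ be the quantities of Lemma B.2 for its $i$th point.

Pass from $\mathbb M_\tau$ to $\mathbb M_{\tau'}$ by switching the indices of $\mathcal T$ in one active cube $q\subset Q$ at a time. This takes at most $N$ steps. If $q$ holds a single point, the step leaves the law unchanged, because $\eta_q$ is symmetric.

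If $q$ holds two or more points, condition on all the other signs. Both before and after the step, the response vector has the form $Y^0+\eta_qv$. The vector $Y^0$ is the same in both cases, while $v$ is a fixed vector supported on the points of $q$, with $|v_i|\le4^p\delta$. The perturbation $\eta_qv$ can be produced in two ways:

- Shift the variables $\xi_t$ by $\eta_qv/\sigma$, if $\sigma>0$.
- Shift the coefficients $\xi_{Q,\mathbf j}$ by $\eta_q$ times a vector of length at most $C\delta H_2^{-s}\sum_{i\in q}\Lambda_i$. This uses the interpolating polynomials of Lemma B.2 and the fact that $\zeta_Q=1$ on $q$.

By Lemma B.1, both laws are within Hellinger distance
$$CN^2\min\Big\{1,\ \frac\delta\sigma,\ \frac{\delta\max_{i\in q}\Lambda_i}{H_2^s}\Big\}^2\le CN^2\max_{i\in q}\frac{\delta^2}{(\beta+H_2^s/\Lambda_i)^2}$$
of the law of $Y^0$. Every point of such a $q$ has $\varrho_i\le\sqrt p\,h_2/H_2$. Convexity and the triangle inequality therefore bound the squared distance contributed by $Q$ by
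$$CN^6\delta^4\sum_{i=1}^N\frac{\mathbb I(\varrho_i\le\sqrt p\,h_2/H_2)}{(\beta+H_2^s/\Lambda_i)^4}.$$

Average over the positions of the points within $Q$, using Lemma B.2 with $\beta'=\beta/H_2^s$. After a change of variables, the result is at most
$$C^N\delta^4H_2^{-p}\int_0^{\sqrt p\,h_2}\frac{u^{p-1}\,du}{(\beta+H_2^{s-1}u)^4}\le C^Nn\delta^4J(g_n).$$
For $s>1$, the last step uses $H_2^{s-1}\asymp g_n$ and $h_2\asymp h_*$. For $s\le1$, it uses $J(g_n)\asymp h_*^p\beta^{-4}$.

Finally, the cube containing a given $x_t$ holds $N=1+\mathrm{Bin}(n-1,H_2^p)$ points. Since $nH_2^p\le1$, $\mathbb E\,C^N$ is bounded. Summing over $t\in\mathcal T$ completes the proof. ∎

### B.3 Conclusion of the proof

Two further constructions have $f_0=0$.

- If $\sigma>0$, take $f_1=\delta$. Lemma B.1 gives $\mathsf h^2(P_0,P_1)\le C\delta^2/\sigma^2$.
- Take $f_1=cv^s\zeta_Q$, where $Q$ has side $v=K'\delta^{2/(2s+p)}$. For small $c$, large $K'$ and small $\delta_0$, we have $f_1\in\mathcal F$ and $\Delta\ge\delta^2$. Also $\mathsf h^2(P_0,P_1)\le2v^p$.

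Among the three constructions, choose the one corresponding to the largest term of $R$. It satisfies
$$\mathrm{TV}(\mathbb M_\tau,\mathbb M_{\tau'})\le C\sqrt{|\tau-\tau'|/R}.$$

The law $\mathbb M_n$ is a mixture of null models. Taking $\tau'=n$ and $\tau$ admissible proves the testing bound.

For localization, take admissible $\tau,\tau'$ at distance $M=\lfloor c\min(n,R)\rfloor$, with $c$ so small that the total variation is at most $1/2$. Large $n_0$ and small $\delta_0$ ensure $M\ge1$. The events $|\hat\tau-\tau|<M/2$ and $|\hat\tau-\tau'|<M/2$ are disjoint. So one of them fails with probability at least $1/4$ under its own law. ∎

## Appendix C: Proof of Theorem 5.3

We need a single model in which $\gamma_k$ is small relative to that same model's $V_k$. We first fix the functions on most of $\mathcal X$ so that $V_k$ is large, and then hide the change in the remaining part.

**Step 1: fixing the variance.** Define
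$$\Phi(z_1,z_2,z_3,z_4)=k(z_1,z_2)-k(z_1,z_4)-k(z_3,z_2)+k(z_3,z_4).$$
Centering $k$ does not alter $\Phi$, and the four centered terms are orthogonal. Hence $\bar P^{\otimes4}\Phi^2=4V_k^2$.

Choose five disjoint dyadic cubes $Q_1,\dots,Q_5$ of side $1/4$. For $\theta\in\mathbb R^{p+1}$, let $l_\theta(x)=\langle\theta,(1,x)\rangle$. Let $\mathcal N$ consist of the functions $\sum_j\zeta_{Q_j}l_{\theta_j}$ with all $|\theta_j|\le2c_0$, where $c_0$ is so small that $\mathcal N\subset\frac12\mathcal F$. Let $V^*$ be the supremum of $V_k$ over the pairs $f_0=f_1\in\mathcal N$. Pick $f^*\in\mathcal N$ attaining at least $V^*/2$.

Any four points miss one of the five cubes. So for some $Q=Q_j$, the quadruples avoiding $Q$ contribute at least a fifth of $\mathbb E\Phi^2$ under $f^*$. Consequently,
$$V_k\ge V^*/5\quad\text{whenever } f_0=f_1=f^*\text{ outside }Q.\tag{8}$$

**Step 2: hiding the change.** Keep $f_0=f_1=f^*$ outside $Q$. On $Q$, set $f_0=\zeta_Ql_\theta-B$ and $f_1=\zeta_Ql_\theta+B$. Here $B$ is given by (7), with active cubes filling the core of $Q$. The vector $\theta$ has a fixed smooth density $\pi$ supported in $\{|\theta|\le c_0\}$. Every such pair lies in $\mathcal F$ and has $\Delta\ge\delta^2$. The pooled law $\bar P$, and hence $V_k$, does not depend on the signs $\eta_q$.

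For $x$ in an active cube, let $\omega_x$ be the law of $l_\theta(x)+|B(x)|+\epsilon$ minus the law of $l_\theta(x)-|B(x)|+\epsilon$. Averaging over the signs removes the terms involving different cubes:
$$\mathbb E_\eta\gamma_k=\sum_q\iint_{q\times q}\Gamma_\theta(x,x')\,dx\,dx',\qquad \Gamma_\theta(x,x')=\iint k\big((x,y),(x',y')\big)\,\omega_x(dy)\,\omega_{x'}(dy').$$
Since $\omega_x$ has total mass zero, adding functions of one argument to $k$ does not change $\Gamma_\theta$. Split the integral at $|x-x'|=K''\beta$, for a large constant $K''$.

*Near pairs.* Replace $k$ by $\tilde k$. Let $\bar P_x$ be the conditional law of $y$ given $x$ under $\bar P$. By Lemma B.1,
$$\int(d\omega_x/d\bar P_x)^2\,d\bar P_x\le C\min(1,\delta^2/\sigma^2)\le C\delta^2/\beta^2.$$
The near pairs have volume at most $C\min(\beta,h_2)^p$. By Cauchy–Schwarz, their contribution is at most
$$C\delta^2\beta^{-2}\min(\beta,h_2)^{p/2}\,V_k\le C\delta^2J(1)^{1/2}V_k .$$

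*Far pairs.* Replace $k$ by $k^\circ(z,z')=\mathbb E\,\Phi(z,z',Z_3,Z_4)$, where $Z_3,Z_4$ are independent observations under $f^*$ conditioned on $x\notin Q$. This kernel does not depend on $\theta$.

For $|\theta|\le2c_0$, let $P^\theta$ be the law of an observation under the member of $\mathcal N$ that equals $\zeta_Ql_\theta$ on $Q$ and $f^*$ elsewhere. The law of $Z_3$ is at most $2P^\theta$. Jensen's inequality therefore gives
$$\|k^\circ\|_{L_2(P^\theta\times P^\theta)}\le4V^*.\tag{9}$$

Choose $\vartheta,\vartheta'$ of length at most $C\delta/|x-x'|$ such that $l_\vartheta$ takes the values $(|B(x)|,0)$ at $(x,x')$, and $l_{\vartheta'}$ takes the values $(0,|B(x')|)$. For large $K''$, we have $|\vartheta|+|\vartheta'|\le c_0$. Put
$$F(\theta)=\mathbb E\,k^\circ\big((x,l_\theta(x)+\epsilon),(x',l_\theta(x')+\epsilon')\big).$$
Then $\Gamma_\theta(x,x')=\sum_{a,a'=\pm1}aa'F(\theta+a\vartheta+a'\vartheta')$. Integrate against $\pi$ and change variables, so that this second difference acts on $\pi$. We obtain
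$$\Big|\int\Gamma_\theta(x,x')\,\pi(\theta)\,d\theta\Big|\le\frac{C\delta^2}{|x-x'|^2}\int_{|\theta|\le2c_0}|F(\theta)|\,d\theta .$$
The integral of $|x-x'|^{-4}$ over the far pairs is at most $CJ(1)$. By Cauchy–Schwarz and (9), their average contribution is at most $C\delta^2J(1)^{1/2}V^*$.

Combining both parts with (8) gives $\mathbb E\gamma_k\le C\delta^2J(1)^{1/2}\,\mathbb EV_k$. Some realization of $(\theta,\eta)$ therefore satisfies the first claim.

**Step 3: the whole scan.** Fix that model. Let $T$ be the integral operator of $\tilde k$ on $L_2(\bar P)$, and let $\upsilon=d(P_1-P_0)/(2\,d\bar P)$. The operator $T$ is positive semidefinite with norm at most $V_k$. Hence
$$\|T\upsilon\|^2\le V_k\langle\upsilon,T\upsilon\rangle=V_k\gamma_k/4.$$

Put $a_i=-1$ for $i\le\tau^*$ and $a_i=1$ otherwise. For $i\ne j$, the Hoeffding decomposition is
$$\tilde k(z_i,z_j)=a_ia_j\gamma_k/4+a_jX_i+a_iX_j+X_{ij},\qquad X_i=T\upsilon(z_i)-a_i\gamma_k/4 .$$
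The $X_i$ are independent and centered, and $X_{ij}$ is centered in each argument. Since $P_0,P_1\le2\bar P$, we have $\mathbb EX_i^2\le V_k\gamma_k/2$ and $\mathbb EX_{ij}^2\le4V_k^2$.

Let $\Sigma_t=\sum_{i\ne j\le t}\tilde k(z_i,z_j)$. Apply Doob's inequality to the martingales $\sum_{i\le t}X_i$, $\sum_{i\le t}a_iX_i$ and $\sum_{i<j\le t}X_{ij}$. This gives
$$\mathbb E\max_t|\Sigma_t|\le C\big(n^2\gamma_k+n^{3/2}\sqrt{V_k\gamma_k}+nV_k\big)\le C(n^2\gamma_k+nV_k).$$
The same bound holds for $\Sigma'_t=\sum_{i\ne j>t}\tilde k(z_i,z_j)$.

Centering does not alter $U_t$. For admissible $t$, it is therefore a linear combination of $\Sigma_t$, $\Sigma'_t$ and $\Sigma_n$ with coefficients $O(n^{-2})$. Thus $\mathbb E\max_t|U_t|\le C(\gamma_k+V_k/n)$, and Markov's inequality finishes the proof. ∎

## Appendix D: Proof of Corollary 5.4

Substituting $u=\delta^{1/s}v$ in (2) shows that $\delta^{4-p/s}J(g)$ is nondecreasing in $\delta$. So every term of $R$ decreases at least as fast as a fixed negative power of $\delta$. The statements about $\delta_n^*$ follow from Theorems 5.1 and 5.2, letting $\alpha\to0$ slowly in the former. The statement about kernel scans follows from Theorem 5.3, because multiplying $\delta$ by a constant changes $\delta^4J(1)$ by at most a constant factor.

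For $s\le1$, the solution of $n^2\delta^4J(g_n)=1$ has order $\delta_{\rm cl}+n^{-2s/p}$. For $s>1$, formula (3) shows that the solution of $n^2\delta^4J(g)=1$ has order
$$\delta_{\rm cl}+n^{-2s/p}+\begin{cases}\sigma^{1-p/4}g^{p/4}n^{-1/2}+g\,n^{-2/p},&p=2,3,\\ (g^2/n)^{2s/(4s+p-4)},&p\ge5.\end{cases}$$

For $p=4$, and $\delta$ at least a fixed power of $1/n$, the quantity $1/J(g)$ lies between constant multiples of $\beta^4h_*^{-4}+g^4/\log n$ and $\beta^4h_*^{-4}+g^4$. This gives the second line up to a factor $(\log n)^{1/4}$. If also $\sigma=0$ and $g\in\{g_n,1\}$, then $gh_*/\delta$ grows polynomially at the solution. The solution then has order $g\,n^{-1/2}(\log n)^{-1/4}$.

The first two terms of $R$ equal $n$ at $\delta=\sigma/\sqrt n$ and $\delta=n^{-s/p-1/2}$, respectively. Both are dominated by the expressions above when $p\ge2$ and $\sigma\le1$. Setting $g=g_n$ and $g=1$ gives the table.

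Finally, let $s>1$. Each term of $\delta_n^*$ other than $\delta_{\rm cl}$ is smaller by a power of $n$ than its counterpart in $\delta_n^{\rm ker}$. The ratio of $\delta_{\rm cl}$ to $\sigma^{1-p/4}n^{-1/2}$ for $p\le3$, or to $n^{-2s/(4s+p-4)}$ for $p\ge4$, is a positive power of $\sigma n^{a_0}$. For $p\le3$ and $\sigma\ge n^{-a_0}$, we also have $n^{-2/p}\le\sigma^{1-p/4}n^{-1/2}$. These comparisons prove the last two statements. ∎
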